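# DOMAINS OF RELATIVELY CONTINUOUS CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Call a convex subset of a real Banach space admissible if it is the domain of a proper lower semicontinuous convex function whose restriction to that domain is continuous (equivalently, whose subdifferential is strongly cyclically monotone there). Admissible sets are locally closed. We show that all nonempty locally closed convex sets are admissible if and only if the space is finite dimensional. Removing a proper closed face from a closed convex set always leaves an admissible set if and only if the space is separable and reflexive. Removing an extreme point from a closed convex set with more than one point always does so if and only if the space is separable and quasi-reflexive. The latter spaces are also exactly those in which each extreme point of each closed convex set is the unique maximizer of a continuous convex function on that set.

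## 1 Introduction

Let $X$ be a real Banach space and $f:X\to\mathbb R\cup\{+\infty\}$ a proper lower semicontinuous (lsc) convex function. We call $f$ *relatively continuous* if $f|_{\operatorname{dom}f}$ is continuous. Benoist and Daniilidis ([2]) proved that this happens exactly when $\partial f$ is strongly cyclically monotone on $\operatorname{dom}f$. They also observed that the class contains two very different kinds of functions: the continuous ones, whose domains are open, and the indicator functions of closed convex sets. This suggests a question: *which convex sets are domains of relatively continuous convex functions?*

The interplay between continuity and the shape of the domain has been studied from the opposite side, by looking for domains that *force* continuity. Gale, Klee and Rockafellar ([8]) showed that polytopes do so, and Ernst obtained converses in Euclidean spaces ([5]) and in Banach spaces ([6]). To our knowledge, the domains that *allow* continuity have not been examined. They are easily seen to be locally closed, that is, of the form $C\setminus F$ with $C$ and $F$ closed, and one might expect this to be the only restriction.

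We prove that it is the only restriction precisely in finite dimensions (Theorem 11). We then find the spaces in which no further obstruction arises when $F$ is a face of $C$, or a single extreme point. They are, respectively, the separable reflexive spaces (Theorem 12) and the separable quasi-reflexive spaces (Theorem 15). The last result also determines when every extreme point is the unique maximizer of a continuous convex function. For metrizable compact convex sets, this converse of Bauer's maximum principle follows from Hervé's classical description of extreme points ([10]).

Reflexivity and quasi-reflexivity play analogous roles in the theory of weak$^*$ derived sets (see [12]). From that theory we borrow the use of the Davis–Johnson systems ([4]). The covering argument that we combine with them is inspired by the examples of non-Prokhorov spaces due to Davies ([3]) and Preiss ([14]).

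Section 2 contains the definitions and the results that we quote. In Section 3 we construct convex functions with a prescribed domain. In Section 4 we build the counterexamples, prove the three characterizations and compare them.

## 2 Preliminaries

We write $B(x,r)$ for the closed ball, $d(x,A)$ and $d(A,A')$ for distances, and $\operatorname{co}A$, $\overline{\operatorname{co}}\,A$ for the convex and closed convex hulls. Positive integers are denoted by $\mathbb N$. The space $X$ is *quasi-reflexive* if $\dim X^{**}/X<\infty$.

A convex subset $F$ of a convex set $C$ is a *face* if it contains $u,v\in C$ whenever it contains $\lambda u+(1-\lambda)v$ for some $0<\lambda<1$. It is *proper* if $\emptyset\ne F\ne C$. If $F$ is a face, or any set of extreme points, then $C\setminus F$ is convex. A set $D$ is *locally closed* if each $x\in D$ admits $r>0$ such that $D\cap B(x,r)$ is closed. Equivalently, $\overline D\setminus D$ is closed.

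Following [2], $\partial f$ is *strongly cyclically monotone* at $x_0$ if for each $\varepsilon>0$ there is $\delta>0$ such that
$$\limsup_{n\to\infty}\sum_{i=1}^n\langle x_i^*,x_{i+1}-x_i\rangle\le\varepsilon$$
whenever $x_i^*\in\partial f(x_i)$, $x_i\to x_0$ and $\|x_1-x_0\|\le\delta$. It has a *locally bounded selection* on $\operatorname{dom}f$ if $d(0,\partial f(\cdot))$ is bounded on $\operatorname{dom}\partial f$ near each point of $\operatorname{dom}f$. By [2, Proposition 13 and Corollary 9], the second property implies strong cyclic monotonicity on $\operatorname{dom}f$, which is equivalent to relative continuity.

**Definition 1** A subset of $X$ is *admissible* if it is the domain of a relatively continuous proper lsc convex function on $X$.

**Proposition 2** *Admissible sets are convex and locally closed.*

**Proof.** Let $f$ be relatively continuous and $x\in\operatorname{dom}f$. For small $r>0$, the set $\operatorname{dom}f\cap B(x,r)$ equals $\{f\le f(x)+1\}\cap B(x,r)$, which is closed. $\square$

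We shall use three known facts.

**(A)** Every infinite dimensional Banach space contains a basic sequence $(e_i)$ with $\inf\|e_i\|>0$ and $\sup\|e_i\|\le1$. In a nonreflexive space it can be chosen so that some $\phi\in X^*$ satisfies $\phi(e_i)=1$ for all $i$ (Singer [15], Pełczyński [13]).

**(B)** If $X$ is not quasi-reflexive, it contains a family $(e_{n,j})_{n,j\ge0}$, with closed span $Y$, such that
$$\Big\|\sum_{j=0}^k e_{n,j}\Big\|\le1\qquad(n,k\ge0),$$
and which has biorthogonal functionals $e^*_{n,j}\in Y^*$ that are uniformly bounded and separate the points of $Y$ (Davis and Johnson [4]; see also the proof of [12, Lemma 5]). In particular, $e^*_{n,j}(x)\to0$ as $j\to\infty$ for every $n$ and every $x\in Y$.

**(C)** A quasi-reflexive space is the direct sum of a reflexive subspace and a separable one (Valdivia [16]). Every reflexive space has a Markushevich basis, that is, a biorthogonal system $(e_\gamma,e^*_\gamma)$ whose vectors span a dense subspace and whose functionals separate points ([1]; see also [9]).

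## 3 Convex functions with a prescribed domain

Our positive results rest on the following notion.

**Definition 3** An *exhaustion* of a convex set $D$ is an increasing sequence $(K_n)$ of nonempty closed convex subsets of $D$ such that each $x\in D$ admits $r>0$ and $n$ with $D\cap B(x,r)\subset K_n$.

A standard series of distance functions turns an exhaustion into a function, provided that the removed set is not too large.

**Proposition 4** *Let $C$ be closed and convex, and let $F\subset C$ be a countable union of weakly compact sets. Suppose that $D=C\setminus F$ is convex and has an exhaustion. Then there is a lsc convex function $f$ with $\operatorname{dom}f=\operatorname{dom}\partial f=D$ such that $f|_D$ is locally Lipschitz and $\partial f$ has a locally bounded selection on $D$. In particular, $D$ is admissible.*

**Proof.** If $F=\emptyset$, take the indicator function of $C$. Otherwise write $F$ as an increasing union of nonempty weakly compact sets $F_n$. The set $K_n-F_n$ is weakly closed and misses $0$, so $d_n:=d(K_n,F_n)>0$. Put
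$$f(x)=\sum_{n=1}^\infty\frac{d(x,K_n)}{d_n}\quad\text{for }x\in C,\qquad f(x)=+\infty\quad\text{for }x\notin C.$$
This function is lsc and convex. At a point of $F$, all but finitely many terms are at least $1$, so $f=+\infty$ on $F$.

The $N$-th partial sum $f_N$ is a Lipschitz convex function on $X$. It minorizes $f$ and agrees with $f$ on $K_N$. Hence $\emptyset\ne\partial f_N(x)\subset\partial f(x)$ for $x\in K_N$, and these subgradients have norm at most $\sum_{n\le N}1/d_n$. Definition 3 now gives all the assertions. $\square$

**Lemma 5** *In a separable reflexive space, every nonempty locally closed convex set $D$ has an exhaustion by weakly compact sets.*

**Proof.** By the Lindelöf property, there are balls $B(x_i,r_i)$ centred in $D$, whose interiors cover $D$, such that each $U_i=D\cap B(x_i,r_i)$ is closed. The $U_i$ are convex and weakly compact. Take $K_n=\operatorname{co}(U_1\cup\dots\cup U_n)$. $\square$

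Without reflexivity these convex hulls need not be closed, and we pass to the bidual. Let $F$ be a proper closed face of a closed convex set $C$. Denote by $\widetilde C$ the weak$^*$ closure of $C$ in $X^{**}$, so that $\widetilde C\cap X=C$, and set
$$G=\{g\in\widetilde C:\ z+\varepsilon(z-g)\in\widetilde C\ \text{ for some }z\in F\text{ and some }\varepsilon>0\}.\tag{1}$$

**Lemma 6** *Let $X$ be separable and quasi-reflexive. There is an increasing sequence of weak$^*$ compact convex sets $L_n\subset\widetilde C\setminus G$ such that $(L_n\cap X)$ is an exhaustion of $C\setminus F$.*

**Proof.** The number $\varepsilon$ in (1) can always be decreased. Choosing a common value for two points of $G$, we see that $G$ is convex.

A point $g\in\widetilde C$ lies in $G$ exactly when $\lambda g+(1-\lambda)g'\in F$ for some $g'\in\widetilde C$ and some $0<\lambda<1$. It follows that $G$ is a face of $\widetilde C$. It also follows that $G\cap X=F$: if $g\in X$, then $g'\in X$, so both points belong to $C$, of which $F$ is a face.

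We claim that $d(x,G)>0$ for all $x\in C\setminus F$. Let $q:X^{**}\to X^{**}/X$ be the quotient map, and let $V$ be the linear span of $q(G)$. If $V=\{0\}$, then $G=F$ and the claim is clear. Otherwise, note that the point $g'$ above also belongs to $G$, and that $q(g')$ is a negative multiple of $q(g)$. Choose finitely many points $g\in G$ whose images form a basis of $V$. Let $G_0\subset G$ be the convex hull of these points and of the corresponding points $g'$. Then $G_0$ is bounded, and $q(G_0)$ contains a ball of $V$ centred at $0$, of some radius $r>0$.

Suppose that $g_k\in G$ and $g_k\to x\in X$ in norm. Then $\eta_k:=\|q(g_k)\|/r\to0$, and there are $h_k\in G_0$ with $q(g_k+\eta_kh_k)=0$. The points
$$\frac{g_k+\eta_kh_k}{1+\eta_k}$$
belong to $G\cap X=F$ and converge to $x$. Hence $x\in F$, which proves the claim.

Now choose $x_i\in C\setminus F$ and $0<r_i<d(x_i,G)$ so that the interiors of the balls $B(x_i,r_i)$ cover $C\setminus F$. The sets $U_i=\{g\in\widetilde C:\|g-x_i\|\le r_i\}$ are convex, weak$^*$ compact and disjoint from $G$. Therefore $L_n=\operatorname{co}(U_1\cup\dots\cup U_n)$ is weak$^*$ compact, and it misses $G$ because $G$ is a face. The sets $L_n\cap X$ form an exhaustion of $C\setminus F$. $\square$

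When $F$ is a single point, the same sets yield a function that peaks there.

**Proposition 7** *Let $X$ be separable and quasi-reflexive, and let $e$ be an extreme point of a closed convex set $C\subset X$. Then $e$ is the unique maximizer of some continuous convex function $C\to\mathbb R$.*

**Proof.** We may assume that $e=0$ and $C\ne\{0\}$. Apply Lemma 6 with $F=\{0\}$. By (1), $\widetilde C\cap(-n\widetilde C)\subset G$, so $L_n$ misses the weak$^*$ closed convex set $-n\widetilde C$, which contains $0$. Separation gives $\psi_n\in X^*$ with $\psi_n\ge1$ on $L_n$ and $\psi_n\ge-1/n$ on $C$. Define
$$\delta(x)=\min\Big\{1,\ \inf_{n\ge1}\Big(\psi_n(x)+\frac2n\Big)\Big\}\qquad(x\in C).$$
This function is concave, upper semicontinuous and nonnegative. Since $\delta(0)=0$, it is continuous at $0$. On $L_N\cap X$ the indices $n\ge N$ can be discarded, so there $\delta$ is continuous and at least $1/N$. Thus $\delta$ is continuous and positive at every point of $C\setminus\{0\}$. The function $-\delta$ has the required properties. $\square$

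The last result of this section shows that in a separable reflexive space any further obstruction to admissibility must come from continuity itself.

**Proposition 8** *In a separable reflexive space, every nonempty locally closed convex set $D$ is the domain of a lsc convex function whose restriction to $D$ is locally bounded.*

**Proof.** Take $(K_n)$ from Lemma 5 and put $c_n=2^n(1+\sup_{x\in K_n}\|x\|)$. For $r>0$ let
$$P_r=\Big\{\sum_n\lambda_nx_n:\ x_n\in K_n,\ \lambda_n\ge0,\ \sum_n\lambda_n=1,\ \sum_nc_n\lambda_n\le r\Big\}.$$
Since $\lambda_n\le r/c_n$, the series $\sum\lambda_n$ and $\sum\lambda_n\|x_n\|$ converge uniformly over the parameters. Hence the parameters form a compact set for the product of the usual and weak topologies, and its continuous image $P_r$ is weakly compact. Moreover, $tP_r+(1-t)P_{r'}\subset P_{tr+(1-t)r'}$ for $t\in[0,1]$. Thus $f(x)=\inf\{r:x\in P_r\}$ is lsc and convex, and $0\le f\le c_n$ on $K_n$.

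It remains to check that $P_r\subset D$. We use an argument of Fremlin and Talagrand ([7]). Let $x=\sum\lambda_nx_n\in P_r$ and fix $m$ with $\lambda_m>0$. On the compact set $\{t\in[-1,1]^{\mathbb N}:t_m=0\}$, the map
$$\Phi(t)=\frac{\sum(1+t_n)\lambda_nx_n}{\sum(1+t_n)\lambda_n}$$
is continuous and takes values in $\overline D$. The set $\Phi^{-1}(D)$ is open. It is also dense, since it contains every $t$ that is eventually equal to $-1$. So there is $t$ such that $\Phi(t)$ and $\Phi(-t)$ both lie in $D$, and $x$ is a convex combination of these two points. $\square$

## 4 Main results

We now show that the hypotheses of Section 3 cannot be relaxed. Separability is the easiest to deal with.

**Proposition 9** *Let $X$ be quasi-reflexive and nonseparable. There is a bounded closed convex set $C\ne\{0\}$, having $0$ as an extreme point, such that every lsc convex function finite on $C\setminus\{0\}$ is finite at $0$.*

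**Proof.** By (C), $X$ has a nonseparable reflexive subspace, and this subspace has an uncountable Markushevich basis with $\|e_\gamma\|=1$. Any sequence of distinct vectors $e_\gamma$ is weakly null, since its weak cluster points are annihilated by all the $e^*_\gamma$. So $C=\overline{\operatorname{co}}\{e_\gamma\}$ contains $0$. This point is extreme, because the $e_\gamma^*$ are nonnegative on $C$ and separate its points.

If a lsc convex function is finite at every $e_\gamma$, one of its sublevel sets contains infinitely many of them. That set is weakly closed, so it contains $0$. $\square$

### 4.1 Removing a closed set or a closed face

The following construction exploits the fact that a relatively continuous function changes little under infinitely many perturbations, provided that they are chosen one after another.

**Proposition 10** *Let $X$ be infinite dimensional. There are a bounded closed convex set $C$, a countable set $A\subset C$, and a nonempty closed set $Z\subset C\setminus A$ of extreme points of $C$, such that every relatively continuous lsc convex function finite on $A$ is finite at some point of $Z$. If $X$ is not reflexive, we can also arrange that $\overline{\operatorname{co}}\,Z$ is a face of $C$ disjoint from $A$.*

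**Proof.** Let $S$ be the set of nonempty finite sequences of positive integers, and let $|s|$ denote the length of $s\in S$. For $\sigma\in\mathbb N^{\mathbb N}$, write $\sigma|k=(\sigma_1,\dots,\sigma_k)$. Relabel the basic sequence given by (A) as two families $(a_s)_{s\in S}$ and $(b_s)_{s\in S}$. The coordinate functionals $a_s^*,b_s^*$, defined on its closed span, are uniformly bounded.

Put $x_s=b_s$ when $|s|=1$. If $|s|=k$ and $t=(s,j)$, put $\rho_t=2^{-k}/j$ and
$$y_t=x_s+\rho_ta_t,\qquad w_t=\frac{b_t}{t_1},\qquad x_t=(1-2^{-k})y_t+2^{-k}w_t.\tag{2}$$
Let $A$ consist of $0$ and all the points $x_s,y_t,w_t$, and let $C=\overline{\operatorname{co}}\,A$.

By induction, $\|x_s\|\le2-2^{1-|s|}$ and $C\subset B(0,2)$. In (2) we therefore have $\|y_t-x_s\|\le2^{-k}$ and $\|x_t-y_t\|\le3\cdot2^{-k}$. So the limits
$$z_\sigma=\lim_{k\to\infty}x_{\sigma|k}$$
exist, and for $|t|=k\ge2$,
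$$x_s,\ y_s,\ z_\sigma\in B(x_t,2^{3-k})\quad\text{whenever $s$ and $\sigma$ extend $t$}.\tag{3}$$
Here $s=t$ is allowed. Set $Z=\{z_\sigma:\sigma\in\mathbb N^{\mathbb N}\}$.

*Step 1: finiteness at a point of $Z$.* Let $f$ be relatively continuous, lsc, convex and finite on $A$. Choose $m\in\mathbb N$ and $M\in\mathbb R$ such that $f\le M$ on $\operatorname{dom}f\cap B(0,1/m)$, and put $\sigma_1=m$. Since $y_{(s,j)}\to x_s$ as $j\to\infty$, we can choose $\sigma_2,\sigma_3,\dots$ successively so that
$$f(y_{\sigma|(k+1)})\le f(x_{\sigma|k})+2^{-k}.$$
Also $f(w_{\sigma|(k+1)})\le M$. By (2) and convexity,
$$\max\{f(x_{\sigma|(k+1)}),M\}\le\max\{f(x_{\sigma|k}),M\}+2^{-k}.$$
Thus $f(x_{\sigma|k})$ is bounded above, and lower semicontinuity gives $f(z_\sigma)<+\infty$.

*Step 2: $Z$ is closed.* Put $\pi_k=\prod_{l\ge k}(1-2^{-l})$, so that $\pi_k>0$ and $\pi_k\to1$. Let $\beta_s=\pi_1$ if $|s|=1$, and $\beta_s=2^{1-k}\pi_k/s_1$ if $|s|=k\ge2$. Define
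$$p_s=b_s^*/\beta_s\quad(s\in S),\qquad\tau_t=a_t^*/\rho_t\quad(|t|\ge2).$$
By (2), $p_s(z_\sigma)$ equals $1$ if $\sigma$ extends $s$, and $0$ otherwise. Moreover, on $Z$ we have
$$\sum_mp_{(m)}=1,\qquad\sum_jp_{(s,j)}=p_s,\qquad\tau_t=\pi_{|t|-1}\,p_t.\tag{4}$$

Suppose that $(z_{\sigma^n})_n$ converges. The number $\beta_s$ is constant for $|s|=1$, and in general it depends only on $|s|$ and $s_1$. Since the $b_s^*$ are uniformly bounded, the Cauchy condition forces first $\sigma_1^n$, and then each $\sigma_k^n$, to be eventually constant. If $\sigma$ is the coordinatewise limit, then $z_{\sigma^n}\to z_\sigma$ by (3).

*Step 3: a criterion for faces.* Let $E\subset C$ be nonempty, closed and convex. For $k\ge2$, let $T_k$ be the sum of the functionals $\tau_t$ over $t\in\{\sigma|k:z_\sigma\in E\}$. We claim that if $T_k=\pi_{k-1}$ on $E$ for all $k\ge2$, then $E$ is a face of $C$ disjoint from $A$.

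All the $\tau_t$ are nonnegative on $C$. For $u\in A$, at most one of the numbers $\tau_t(u)$ with $|t|=k$ is nonzero. If there is one, it is at most $1$, and $u$ is of the form $x_s$ or $y_s$ with $s$ extending $t$. Using (3) when $T_k(u)\ne0$, and $\operatorname{diam}C\le4$ otherwise, we obtain
$$T_k(u)\le1,\qquad d(u,E)+4T_k(u)\le4+2^{4-k}\tag{5}$$
for all $u\in A$. The left-hand sides are convex and lsc on $C$, so (5) holds throughout $C$.

Now suppose that $\lambda u+(1-\lambda)v\in E$, with $u,v\in C$ and $0<\lambda<1$. Since $T_k$ is affine on $C$,
$$0\le\lambda(1-T_k(u))\le1-\pi_{k-1}\to0.$$
Then (5) gives $u\in E$, and likewise $v\in E$. Finally, for $u\in A$ we have $T_k(u)=0$ when $k$ is large, so $u\notin E$. This proves the claim.

By (4), the claim applies to $E=\{z_\sigma\}$. Hence every point of $Z$ is extreme and lies outside $A$.

*Step 4: the nonreflexive case.* Now we have $\phi\in X^*$ with $\phi(a_s)=\phi(b_s)=1$ for all $s$. Each $u\in C$ has nonnegative coordinates, and their sum is $\phi(u)$. So if $u_n\to u$ in $C$, the coordinates converge, and so do their sums. By Scheffé's lemma, the coordinate sequences converge in $\ell^1$. Consequently, the sum of any subfamily of the coordinates is continuous on $C$.

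Since $\beta_{(m)}$ does not depend on $m$, and $\beta_{(s,j)}$ does not depend on $j$, the identities (4) extend to $E=\overline{\operatorname{co}}\,Z$. They give $\sum_{|t|=k}\tau_t=\pi_{k-1}$ on $E$, and Step 3 applies. $\square$

**Theorem 11** *For a Banach space $X$, the following are equivalent:*

*(i) $X$ is finite dimensional.*

*(ii) Every nonempty locally closed convex subset of $X$ is admissible.*

**Proof.** (i) implies (ii). If $D$ is such a set, then $\overline D\setminus D$ is closed, hence $\sigma$-compact. Apply Lemma 5 and Proposition 4.

(ii) implies (i). If $X$ is infinite dimensional, the set $C\setminus Z$ of Proposition 10 is convex and locally closed, and it contains $A$. It is therefore not admissible. $\square$

**Remark.** In $\ell^2$, the set $C\setminus Z$ is the domain of a lsc convex function that is locally bounded on it, by Proposition 8. Yet no lsc convex function with this domain has a subdifferential that is strongly cyclically monotone on it.

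**Theorem 12** *For a Banach space $X$, the following are equivalent:*

*(i) $X$ is separable and reflexive.*

*(ii) $C\setminus F$ is admissible for every closed convex set $C\subset X$ and every proper closed face $F$ of $C$.*

**Proof.** (i) implies (ii). The set $F$ is the union of the weakly compact sets $F\cap B(0,n)$. Apply Lemma 5 and Proposition 4.

(ii) implies (i). If $X$ is not reflexive, use Proposition 10 with $F=\overline{\operatorname{co}}\,Z$. If $X$ is reflexive and nonseparable, use Proposition 9 with $F=\{0\}$. $\square$

### 4.2 Removing an extreme point

By Lemma 6, a counterexample in a separable space with $F$ reduced to a point must involve infinitely many directions of $X^{**}/X$. We organize these directions by means of a covering lemma.

Let $H=\{0,1\}^{\mathbb N}$. For a finite, possibly empty, word $w$ of zeros and ones, let $[w]$ be the clopen set of those $h\in H$ that begin with $w$. Put
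$$\zeta(w)=\min\Big\{1,\sum_{i\le|w|}\frac{w_i}{i}\Big\},\qquad\zeta(h)=\lim_{k\to\infty}\zeta(h|k)\quad(h\in H).$$
Let $\Omega=H\times[0,1]$, and let $\Gamma=\{(h,\zeta(h)):h\in H\}$ be the graph of $\zeta$.

**Lemma 13** *Every open subset $W$ of $\Omega$ that contains $\Gamma$ contains a whole fibre $\{h\}\times[0,1]$.*

**Proof.** We define $h$ recursively. Given $w=h|(k-1)$, let $I_k=[\zeta(w),\zeta(w1)]$, where $w1$ is the word $w$ followed by $1$. Put $h_k=1$ if $[w]\times I_k\subset W$, and $h_k=0$ otherwise.

The sets $[h|(k-1)]\times I_k$ eventually lie in any given neighbourhood of $(h,\zeta(h))$, and this point belongs to $W$. So $h_k=1$ for all large $k$. Since the harmonic series diverges, $\zeta(h|k)=1$ for large $k$. Hence the intervals $I_k$ with $h_k=1$ cover $[0,1]$, and for each of them $\{h\}\times I_k\subset W$. $\square$

We shall map $\Gamma$ to nonzero points of a convex set, in such a way that averaging along any fibre leads to its extreme point $0$.

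**Proposition 14** *Suppose that $X$ is not quasi-reflexive. There is a bounded closed convex set $C\ne\{0\}$, having $0$ as an extreme point, with the following property: every lsc convex function whose restriction to $C\setminus\{0\}$ is finite and locally bounded above is finite at $0$.*

**Proof.** Let $\Theta$ be the space of continuous functions on $[0,1]$ with zero integral, under the supremum norm. For a word $w$ and a rational number $r$, put
$$\Theta(w,r)=\{\theta\in\Theta:\ \theta(t)=0\text{ for all }t\in[0,1]\text{ with }\zeta(w)\le t\le r\}.$$
In particular, $\Theta(w,-1)=\Theta$. Choose a countable dense subset of the unit ball of each $\Theta(w,r)$, and list all the resulting triples as $(w_n,r_n,\theta_n)_{n\ge1}$. Define
$$E_{n,0}=[w_n],\qquad E_{n,j}=\{h\in[w_n]:\zeta(h|j)\le r_n\}\quad(j\ge1).$$
These sets are clopen. As $j\to\infty$, they decrease to $E_n=\{h\in[w_n]:\zeta(h)\le r_n\}$.

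Take the vectors $e_{n,j}$ from (B). For $k\ge1$ and $\omega=(h,t)\in\Omega$, set
$$v_{n,k}(\omega)=\theta_n(t)\sum_{j=0}^k\mathbf 1_{E_{n,j}}(h)\,e_{n,j},\qquad u_k(\omega)=\frac{e_{0,0}}k+\sum_{n\ge1}2^{-n}v_{n,k}(\omega).$$
Because the sets $E_{n,j}$ decrease, (B) gives
$$\|v_{n,k}(h,t)\|\le|\theta_n(t)|\le1.\tag{6}$$
Thus each $u_k$ is continuous on $\Omega$, and
$$\int_0^1u_k(h,t)\,dt=\frac{e_{0,0}}k\qquad(h\in H).\tag{7}$$
Let
$$C=\overline{\operatorname{co}}\,\{u_k(\omega):k\ge1,\ \omega\in\Omega\}.$$
This set is bounded, and it contains $0$ by (7). Each $u_k(\omega)$ is nonzero, since $e^*_{0,0}(u_k(\omega))=1/k$.

*Step 1: for each $\omega\in\Gamma$, the points $u_k(\omega')$ converge in norm to some $u(\omega)\in C\setminus\{0\}$ as $k\to\infty$ and $\omega'\to\omega$.*

Write $\omega=(h,\zeta(h))$. By (6), convergence may be checked for each $v_{n,k}$ separately. If $h\in E_n$, then $\zeta(w_n)\le\zeta(h)\le r_n$, so $\theta_n(\zeta(h))=0$, and $v_{n,k}(\omega')\to0$ by (6). If $h\notin E_n$, then $h\notin E_{n,j_0}$ for some $j_0\ge1$. On a neighbourhood of $\omega$ we then have $v_{n,k}=v_{n,j_0}$ for all $k\ge j_0$, and $v_{n,j_0}$ is continuous. So the limit $u(\omega)$ exists.

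Now choose $n$ such that $w_n$ is empty, $r_n=-1$ and $\theta_n(\zeta(h))\ne0$. Then $e^*_{n,0}(u(\omega))=2^{-n}\theta_n(\zeta(h))\ne0$, so $u(\omega)\ne0$.

*Step 2: finiteness at $0$.* Let $f$ be as in the statement. By Step 1, each $\omega\in\Gamma$ has an open neighbourhood $W_\omega$ and an integer $N_\omega$ such that
$$f(u_k(\omega'))\le N_\omega\qquad(\omega'\in W_\omega,\ k\ge N_\omega).$$
By Lemma 13, the sets $W_\omega$ cover some fibre $\{h\}\times[0,1]$. By compactness, finitely many of them do. Hence there is $N$ such that $f(u_k(h,t))\le N$ for all $t\in[0,1]$ and all $k\ge N$. The set $\{f\le N\}$ is closed and convex, so by (7) it contains $e_{0,0}/k$ for $k\ge N$. It therefore contains $0$.

*Step 3: $0$ is an extreme point.* Let $x$ and $-x$ belong to $C$. We show that all the coordinates of $x$ vanish, which gives $x=0$ by (B). On $C$ we have $e_{0,0}^*\ge0$, and $e^*_{0,j}=0$ for $j\ge1$. So $e^*_{0,j}(x)=0$ for all $j\ge0$.

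Write $x$ as a limit of finite convex combinations $\sum_i\lambda_i^l\,u_{k_i^l}(\omega_i^l)$, as $l\to\infty$. Then $\sum_i\lambda_i^l/k_i^l\to0$. So, for each $j$, the total weight of the terms with $k_i^l<j$ tends to $0$. Let $\nu$ be a weak$^*$ cluster point of the probability measures $\sum_i\lambda_i^l\delta_{\omega_i^l}$ on the compact space $\Omega$. We obtain
$$e^*_{n,j}(x)=2^{-n}\int_\Omega\mathbf 1_{E_{n,j}}(h)\,\theta_n(t)\,d\nu(h,t)\qquad(n\ge1,\ j\ge0).\tag{8}$$
Let $\nu'$ represent $-x$ in the same way. Put $\mu=\nu+\nu'$, and let $m$ be the marginal of $\mu$ on $H$.

Add the formulas for $x$ and $-x$, with $j=0$ and $r_n=-1$. By density,
$$\int\mathbf 1_{[w]}(h)\,\theta(t)\,d\mu=0$$
for every word $w$ and every $\theta\in\Theta$. Subtracting its mean from an arbitrary continuous function on $[0,1]$, we conclude that $\mu$ is the product of $m$ and Lebesgue measure. Since $\nu\le\mu$, the measure $\nu$ has a Borel density $\rho:\Omega\to[0,1]$ with respect to $\mu$. Writing
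$$\Phi_\theta(h)=\int_0^1\theta(t)\rho(h,t)\,dt,$$
we can restate (8) as
$$e^*_{n,j}(x)=2^{-n}\int_{E_{n,j}}\Phi_{\theta_n}\,dm.\tag{9}$$

By (B), the left-hand side of (9) tends to $0$ as $j\to\infty$. Hence $\int_{E_n}\Phi_{\theta_n}\,dm=0$ for every $n$. By density,
$$\int_{[w]\cap\{\zeta\le r\}}\Phi_\theta\,dm=0\qquad\text{for all }w,\ r\text{ and }\theta\in\Theta(w,r).\tag{10}$$
If $w$ extends $w_n$, then $\theta_n\in\Theta(w,r_n)$. So (10) shows that the signed measure $\mathbf 1_{E_n}\Phi_{\theta_n}\,m$ vanishes on every set $[w]$, and it is therefore zero. Consequently, for $m$-almost every $h$,
$$\Phi_{\theta_n}(h)=0\quad\text{for all }n\text{ such that }h\in E_n.\tag{11}$$

Fix such an $h$, and let $\theta\in\Theta$ vanish near $\zeta(h)$. Then $\theta\in\Theta(h|k,r)$ when $k$ is large and $r>\zeta(h)$ is a rational number close to $\zeta(h)$. Moreover, $h\in E_n$ for every $n$ with $(w_n,r_n)=(h|k,r)$. By (11) and density, $\Phi_\theta(h)=0$.

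Thus $\rho(h,\cdot)$ is orthogonal to every continuous function that has zero integral and vanishes near $\zeta(h)$. It follows that $\rho(h,\cdot)$ is constant almost everywhere on $[0,1]$. Hence $\Phi_\theta(h)=0$ for every $\theta\in\Theta$. This holds for $m$-almost every $h$, so all the coordinates in (9) vanish. $\square$

**Theorem 15** *For a Banach space $X$, the following are equivalent:*

*(i) $X$ is separable and quasi-reflexive.*

*(ii) Every extreme point of every closed convex set $C\subset X$ is the unique maximizer of a continuous convex function $C\to\mathbb R$.*

*(iii) $C\setminus\{e\}$ is admissible for every closed convex set $C\subset X$ with more than one point and every extreme point $e$ of $C$.*

**Proof.** (i) implies (ii). This is Proposition 7.

(ii) implies (iii). Let $g:C\to\mathbb R$ be continuous and convex, with unique maximizer $e$. Put $f=1/(g(e)-g)$ on $C\setminus\{e\}$, and $f=+\infty$ elsewhere. The reciprocal of a positive concave function is convex, and $f(x)\to+\infty$ as $x\to e$. So $f$ is lsc, convex and relatively continuous, with domain $C\setminus\{e\}$.

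(iii) implies (i). By Proposition 14, $X$ is quasi-reflexive. By Proposition 9, it is then separable. $\square$

### 4.3 Comparison of the three characterizations

The counterexamples above have empty interior, but this is inessential.

**Corollary 16** *If condition (i) of Theorem 11, 12 or 15 fails, then there are an equivalent norm on $X$, with closed unit ball $U$, and a set $F$ in its unit sphere, such that $U\setminus F$ is not admissible. The set $F$ can be taken to be, respectively, a closed set of extreme points, a proper closed face, or a single extreme point of $U$.*

**Proof.** Let $\ell\in X^*$ have norm $1$. The same condition fails for $\ker\ell$. Propositions 9, 10 and 14 provide a bounded closed convex set $C\subset\ker\ell$ and a subset $F$ of the required kind, such that every relatively continuous lsc convex function finite on $C\setminus F$ is finite somewhere on $F$.

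Translate $C$ and $F$ into the hyperplane $\{\ell=1\}$, and put
$$U=\overline{\operatorname{co}}\,\big(C\cup(-C)\cup B(0,1/2)\big).$$
This is the unit ball of an equivalent norm. We have $\ell\le1$ on $U$ and $U\cap\{\ell=1\}=C$, so $C$ is a face of $U$. Hence $F$ is of the same kind in $U$ as in $C$. A relatively continuous lsc convex function with domain $U\setminus F$ would be finite on $C\setminus F$ and infinite on $F$, which is impossible. $\square$

The three theorems can also be read in terms of subdifferentials. By [2], a set $D$ is admissible exactly when it is the domain of a proper lsc convex function whose subdifferential is strongly cyclically monotone on $D$. In each positive case, Proposition 4 together with Lemma 5 or Lemma 6 gives more: the function can be chosen subdifferentiable on all of $D$, with a locally bounded selection. Thus Theorems 11, 12 and 15 remain true if this stronger requirement replaces admissibility.

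**Remark.** We do not give an intrinsic description of the individual admissible sets of an infinite dimensional space. Also, Proposition 14 uses local boundedness, and we do not know whether its set $C\setminus\{0\}$ is the domain of some lsc convex function.

The results are summarized below. Here $C$ ranges over the closed convex subsets of $X$ with more than one point. The space $\ell^2$ and the James space ([11]) show that the vertical implications cannot be reversed.

$$
\begin{array}{ccc}
X\text{ finite dimensional}&\iff&\text{all nonempty locally closed convex sets are admissible}\\
\Downarrow&&\Downarrow\\
X\text{ separable and reflexive}&\iff&C\setminus F\text{ is admissible for all proper closed faces }F\\
\Downarrow&&\Downarrow\\
X\text{ separable and quasi-reflexive}&\iff&C\setminus\{e\}\text{ is admissible for all extreme points }e
\end{array}
$$
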